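# Stepwise deletion with proportionally many Gaussian covariates: oracle properties for frailty, logistic and linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise deletion fits the full model and repeatedly removes the least significant variable. Its sampling properties are studied here when the covariates are Gaussian and their number $p$ may be proportional to the sample size $n$. The first results cover the within-cluster partial likelihood of the proportional hazards frailty model with a fixed cluster size, and logistic regression. They assume that $p/n$ is below a positive constant, that the linear predictor has variance of order one, and that the covariance matrix satisfies a regularity condition. A coordinatewise expansion of the estimates is shown to hold simultaneously over all visited models that contain the true one. It yields the oracle property when the nonzero coefficients exceed a multiple of $\sqrt{\log p/n}$. For independent covariates the multiple is identified, and when the criterion is the full likelihood no selector can improve on it. For least squares with independent covariates, normal errors and $o(n)$ nonzero coefficients, the exact threshold for sign recovery is found for every limit of $p/n$ in $(0,1)$. Stepwise deletion attains the information-theoretic threshold at all such sparsity levels if and only if this limit is at most $3/4$.

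*Key words and phrases.* Backward elimination, frailty model, oracle property, partial likelihood, proportional asymptotics, support recovery.

## 1. Introduction

A study of risk factors often begins with a model containing every recorded covariate, which is then pruned one variable at a time. Fan and Li (2002) observed that little was known about the sampling behavior of this practice, and that the resulting confidence intervals could be unreliable. They developed nonconcave penalized likelihood for the Cox and frailty models as an alternative, and proved its oracle property in fixed dimension. The penalized theory has since reached very high dimensions [Bradic, Fan and Jiang (2011)]. This paper takes up the question left behind: what does stepwise deletion itself do when the initial model is large?

Existing guarantees for greedy selection are mainly of two kinds. Forward and forward–backward procedures visit only small models, over which uniform bounds are available [Ing and Lai (2011), Zhang (2011), Hong, Zheng and Li (2019)]. For deletion from the full linear model, Couvreur and Bresler (2000) and Ament and Gomes (2021) gave deterministic conditions, which compare the smallest coefficient with a Euclidean norm of the noise. When $p$ is proportional to $n$, such conditions call for coefficients of order one. The limit of what can be detected is of order $\sqrt{\log p/n}$ [Genovese, Jin, Wasserman and Yao (2012), Butucea, Ndaoud, Stepanova and Tsybakov (2018), Ndaoud and Tsybakov (2020)].

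A heuristic calculation explains the gap. An irrelevant covariate moves the estimate of a given coefficient by about $1/n$, with a random sign. A submodel that collects the covariates of one sign moves it by about $p/n$. Hence bounds that hold over all submodels, in the spirit of Berk et al. (2013), cannot be expected to reach the detection limit once $p$ is much larger than $\sqrt n$. The leave-one-out arguments used for a single large model [El Karoui et al. (2013), Sur and Candès (2019)] depend on stability, and stepwise deletion is discontinuous in the data [Breiman (1996)].

It will be shown that, for Gaussian covariates, the models actually visited do not accumulate this bias. For a class of concave likelihoods with bounded curvature, and $p$ up to a small constant times $n$, stepwise deletion has the oracle property at signal strength $\sqrt{\log p/n}$. With independent covariates, the required strength does not depend on $p/n$ to first order. For least squares with independent covariates and sublinear sparsity, the answer is complete for all $p/n<1$. Sign recovery fails only when no procedure could succeed, or when the full model already gives a true variable the wrong sign.

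The main proof uses symmetry in place of stability. If one estimate had drifted, a little of the drift could be rotated into other retained variables in very many distinguishable ways. A small change of parameter keeps those variables in the model. The resulting data sets would have more total probability than is available. Rotational invariance has been used for a single fitted model by El Karoui et al. (2013) and Zhao, Sur and Candès (2022), and counting through a one-to-many map is a familiar device in statistical mechanics. The proof also uses a likelihood version of a sign result of Leamer (1975).

The results have limits. Gaussian covariates are essential to the argument. Outside least squares, the admissible constant in $p\le\kappa_0n$ is not evaluated. Survival data are treated through the within-cluster partial likelihood. The unstratified partial likelihood and the profile likelihood of Fan and Li (2002) are not covered.

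Section 2 defines the procedure. Section 3 contains the results for the frailty model and related likelihoods, and Section 4 those for least squares. All proofs are in Section 5.

## 2. Variable selection via stepwise deletion

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. Here $X_i$ is a $J\times p$ matrix with independent $N(0,\Sigma)$ rows, and $J$ is fixed. Given $X_i$, the response $Y_i$ has law $P_\eta$ with $\eta=X_i\beta\in\mathbb R^J$. The quantities $p$, $\Sigma$ and $\beta$ may depend on $n$. Write $S$ for the support of $\beta$, $s=|S|$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$. Variables outside $S$ are called null.

Inference is based on a log-likelihood or log-partial likelihood
$$\ell(b)=-\sum_{i=1}^n f(X_ib;Y_i),\qquad f\ge0 .$$
For $M\subset\{1,\dots,p\}$, let $\mathbb R^M$ denote the vectors supported on $M$. Let $\ell_M$ be the supremum of $\ell$ on $\mathbb R^M$, and $\hat\beta^M$ the maximizer when it exists. The likelihood ratio statistic of $j\in M$ is
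$$\Lambda_j(M)=2(\ell_M-\ell_{M\setminus j}).$$

Stepwise deletion with cutoff $c_n$ starts from the full model. It removes the variable with the smallest statistic if that statistic is at most $c_n^2$, and stops otherwise. Ties go to the smallest index. The final estimate is denoted by $\hat\beta$.

For a set $P$, the *$P$-protected path* $M^P_p\supset M^P_{p-1}\supset\dots\supset P$, with $|M_m^P|=m$, is obtained by always deleting the least significant variable outside $P$. Directly from the definition,
$$P\subset P'\subset M_m^P\quad\Longrightarrow\quad M^{P'}_{m'}=M^P_{m'}\ \text{ for all }m'\ge m. \tag{2.1}$$
In particular, every model containing $S$ that stepwise deletion visits lies on the $S$-protected path. We write $M_m=M_m^S$ and $\hat\beta^m=\hat\beta^{M_m}$.

## 3. Frailty model and related likelihoods

### 3.1. Regularity conditions

Let $|\cdot|$ be the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The following conditions involve a constant $C_0\ge1$.

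**Conditions.**

**A.** The eigenvalues of $\Sigma$ and the number $\beta^T\Sigma\beta$ lie in $[1/C_0,C_0]$. Moreover, $\|(\Sigma_{MM})^{-1}\|_\infty\le C_0$ for every $M$.

**B.** The function $f(\cdot\,;y)$ is convex, and its second and third derivatives are bounded by $C_0$. Under $P_\eta$, the score $\psi=-\nabla f(\eta;Y)$ satisfies
$$E\psi=0,\qquad E\exp(|\psi|^2/C_0)\le2,\qquad E\psi\psi^T=E\nabla^2f(\eta;Y)=:D(\eta).$$
The eigenvalues of $I=E\{X_1^TD(X_1\beta)X_1\}$ are at least $1/C_0$.

**C.** The laws $P_\eta$ are mutually absolutely continuous. Whenever $t\ge1$ and $t|\Delta|\le1/C_0$,
$$E_\eta(dP_\eta/dP_{\eta+\Delta})^t\le\exp(C_0t^2|\Delta|^2).$$

Condition A allows the autoregressive covariance used in the simulations of Fan and Li (2002), since its principal submatrices have tridiagonal inverses. No irrepresentable condition is imposed. Conditions B and C hold for logistic regression, and for normal linear regression with known variance, by the usual formulas for exponential families with bounded variance function.

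Put $\iota=E\operatorname{tr}D(X_1\beta)$. If $v^T\Sigma\beta=0$, then $X_1v$ is independent of $X_1\beta$, and hence
$$Iv=\iota\,\Sigma v. \tag{3.1}$$

### 3.2. Within-cluster partial likelihood

Suppose that subject $j$ of cluster $i$ has hazard
$$h_i(t)\exp(x_{ij}^T\beta),\qquad j=1,\dots,J,\quad J\ge2 .$$
The random baseline $h_i$ and the censoring times are independent of the covariates. Given these and the covariates, the failure times are independent. The choice $h_i=u_ih_0$ gives the shared frailty model, with any frailty distribution and any baseline $h_0$. Data from the ordinary Cox model take this form after random grouping.

With observed times $Z_j$ and failure indicators $\delta_j$, the within-cluster partial likelihood [Holt and Prentice (1974)] corresponds to
$$f(\eta;Y)=\sum_{j=1}^J\delta_j\Big\{\log\sum_{l:Z_l\ge Z_j}e^{\eta_l}-\eta_j\Big\}. \tag{3.2}$$
Assume Condition A, and that with positive probability a failure is observed while two members of the cluster are at risk. Then B and C hold, with a larger $C_0$ if necessary.

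Indeed, $Y$ is a function of the baseline, the censoring times and independent exponential variables with rates $e^{\eta_j}$. For one such variable, the moment in C equals $e^{-t\Delta}/\{1-t(e^\Delta-1)\}=\exp\{O(t^2\Delta^2)\}$. By Jensen's inequality, passing to $Y$ cannot increase the moment. The derivatives of (3.2) are bounded, and the score identities are the usual martingale identities. By (3.1), the eigenvalues of $\Sigma^{-1}I$ are $\iota$ and $E\{\eta^TD(\eta)\eta\}/\beta^T\Sigma\beta$. Both are positive continuous functions of $\beta^T\Sigma\beta$.

### 3.3. Oracle properties

Define
$$U=n^{-1/2}\nabla\ell(\beta),\qquad \xi=\frac1\iota\Big(U-\frac{\beta^TU}{\beta^T\Sigma\beta}\Sigma\beta\Big),$$
$$\lambda_m=\log(ep/m),\qquad r_m=\sqrt{m\lambda_m/n},\qquad \varepsilon_m=\lambda_m^2\sqrt{m/n}.$$
Given all the pairs $(X_i\beta,Y_i)$, the vector $\xi$ is exactly normal:
$$\xi\sim N\Big(0,\ \frac{\tau^2}{\iota^2}\Big(\Sigma-\frac{\Sigma\beta\beta^T\Sigma}{\beta^T\Sigma\beta}\Big)\Big),\qquad \tau^2=\frac1n\sum_i|\psi_i|^2=\iota+o_P(1). \tag{3.3}$$

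In the next three theorems, $\kappa_0>0$, $C$ and $K_0$ are constants depending only on $C_0$ and $J$.

**Theorem 3.1.** *Assume Conditions A–C, $p\to\infty$ and $p\le\kappa_0n$. With probability tending to one, simultaneously for $s\le m\le p$ and with $M=M_m$, there are scalars $\alpha_m$ with $|\alpha_m-1|\le Cr_m$ such that*
$$\big\|\sqrt n(\hat\beta^m-\alpha_m\beta)_M-(\Sigma_{MM})^{-1}\xi_M\big\|_\infty\le C\varepsilon_m\sqrt{\log p}.$$

No sparsity or minimum signal condition is needed here. The factor $\varepsilon_m$ is at most $C\sqrt{p/n}$ throughout, and it tends to zero with $m/n$. Thus the effect of the earlier, larger fits wears off as the deletion proceeds.

**Theorem 3.2** (Oracle property). *Under the conditions of Theorem 3.1, let $c_n=K\sqrt{\log p}$ for a constant $K\ge K_0$, and suppose that $\beta_{\min}\ge K_0K\sqrt{\log p/n}$.*

(i) *With probability tending to one, $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta$ and $\hat\beta=\hat\beta^S$.*

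(ii) *If also $s\log p=o(\sqrt n)$, then for any deterministic nonzero vectors $u\in\mathbb R^s$,*
$$\sqrt n\,u^T(\hat\beta-\beta)_S\big/\{u^T(I_{SS})^{-1}u\}^{1/2}\to N(0,1)\quad\text{in distribution}.$$

For independent covariates the constant can be identified. Let
$$b_n=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{\iota n}}.$$

**Theorem 3.3.** *Assume the conditions of Theorem 3.1, let $\Sigma$ be the identity, and fix $\epsilon\in(0,1/2)$.*

(i) *If $c_n=(1+\epsilon)\sqrt{2\log p}$ and $\beta_{\min}\ge(1+2\epsilon)b_n$, the conclusions of Theorem 3.2 hold.*

(ii) *Suppose that $2\le s\le p/2$, that $\beta_1=1$, and that the other nonzero coefficients share a value in $[\epsilon b_n,(1-\epsilon)b_n]$. With probability tending to one, some rearrangement of $\beta_2,\dots,\beta_p$ gives a larger value of $\ell$ than $\beta$ does. If $\ell$ is the full conditional log-likelihood, then for every selector the probability of recovering $S$, averaged over these rearrangements, tends to zero.*

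The constant $\kappa_0$ does not depend on $\epsilon$. The last statement applies to logistic regression. It also applies to the uncensored frailty model when the response is taken to be the order of failures within each cluster.

## 4. Least squares

Consider $y=X\beta+e$, where $X$ is $n\times p$ with independent standard normal entries, $p<n$, and $e$ has independent $N(0,\sigma^2)$ entries and is independent of $X$. Condition A is not assumed. Deleting the smallest likelihood ratio statistic is the same as deleting the smallest absolute $t$-statistic. In this section the cutoff is applied to the usual $t$-statistics, so that $\sigma$ need not be known.

The first result holds in finite samples. Although the null variables are deleted adaptively, their deletion never increases an even moment of the estimation error.

**Theorem 4.1.** *For every $m$ with $s\le m\le p$ and all nonnegative integers $k_1,\dots,k_p$,*
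$$E\prod_j(\hat\beta_j^m-\beta_j)^{2k_j}\le E\prod_j(\hat\beta_j^p-\beta_j)^{2k_j}.$$

This is the key to the exact threshold. Put
$$b_n^*=\sigma\max\Big\{\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt n},\ \frac{\sqrt{2\log s}}{\sqrt{n-p}}\Big\}. \tag{4.1}$$

**Theorem 4.2.** *Let $p/n\to\kappa\in(0,1)$ and $1\le s=o(n)$, and fix $\epsilon\in(0,1/2)$.*

(i) *If $c_n=(1+\epsilon)\sqrt{2\log p}$ and $\beta_{\min}\ge(1+2\epsilon)b_n^*$, then $P(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta)\to1$.*

(ii) *If all nonzero coefficients equal $(1-\epsilon)b_n^*$, this probability tends to zero for every choice of cuto.*

(iii) *If all nonzero coefficients equal $(1-\epsilon)\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$, then for every selector the probability of recovering $S$, averaged over supports of size $s$, tends to zero.*

When $\log s/\log p\to\vartheta$, stepwise deletion therefore attains the information-theoretic threshold exactly when
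$$\kappa\le1-\frac{\vartheta}{(1+\sqrt\vartheta)^2}.$$
This holds for all $\vartheta\in[0,1]$ if and only if $\kappa\le3/4$.

## 5. Proofs

Until the proof of Theorem 4.1, $c$ and $C$ denote positive constants depending only on $C_0$ and $J$, and $n$ is large. Bernstein's inequality, chi-square tail bounds and nets of spheres are used in their standard forms [Vershynin (2018)].

Rescale by setting $\theta=\sqrt n\beta$, $\hat\theta^M=\sqrt n\hat\beta^M$ and $L(b)=\ell(b/\sqrt n)$. Orthogonality refers to $\langle u,v\rangle=u^T\Sigma v$, whose norm $\|\cdot\|$ is equivalent to $|\cdot|$. Let
$$w=\theta/\|\theta\|,\qquad b^\perp=b-\langle b,w\rangle w,\qquad \rho^M=(\hat\theta^M)^\perp-\Sigma^{-1}\xi .$$
Then $\Sigma^{-1}\xi=\iota^{-1}(\Sigma^{-1}U)^\perp$, so $\rho^M\perp w$. Note that $\|\theta\|$ is of order $\sqrt n$, that $m\lambda_m$ is increasing, and that $r_m+\varepsilon_m\le C\sqrt{\kappa_0}$.

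The first lemma collects the bounds that hold over all submodels.

**Lemma 5.1.** *If $\kappa_0$ is small, there is an event $\mathcal G$, with probability tending to one, on which the following hold for all $M\supset S$, where $m=|M|$.*

(a) *$|U_A|+|\xi_A|\le C\sqrt{a\lambda_a}$ for every set $A$ of size $a$.*

(b) *$\|(\nabla^2L(b)+I)_{MM}\|_{\rm op}\le C(r_m+\|b-\theta\|/\sqrt n)$ for $b\in\mathbb R^M$.*

(c) *The maximizer $\hat\theta^M$ exists and is unique, $\|\hat\theta^M-\theta\|\le C\sqrt n\,r_m$, and*
$$|\{U-I(\hat\theta^M-\theta)\}_M|+|(\Sigma\rho^M)_M|\le C\sqrt n\,r_m^2 .$$

(d) *If $b\in\mathbb R^M$ and $2\{\ell_M-L(b)\}\le x^2\le(\log p)^2$, then $\|b-\hat\theta^M\|\le C|x|$. With $t_j=\hat\theta_j^M/\{(I_{MM})^{-1}\}_{jj}^{1/2}$, uniformly in $j\in M$,*
$$\min\{\Lambda_j(M)^{1/2},\log p\}=\{1+O(r_m)+o(1)\}\min\{|t_j|,\log p\}.$$

**Proof.** The $a$-sparse unit vectors have a $1/4$-net, taken support by support, with at most $e^{4a\lambda_a}$ points. Also $\lambda_1\le a\lambda_a\le p$. For a fixed $v$, the summands of $v^TU$, of $v^T\xi=(v^\perp)^TU/\iota$ and of $v^T\nabla^2L(\theta)v$ are subexponential. Bernstein's inequality and a union bound give (a), and also (b) at $b=\theta$.

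A chi-square bound, with a further union over sets $T$ of $t$ units, gives
$$\sum_{i\in T}|X_iv|^2\le C\{m\lambda_m+t\log(en/t)\} \tag{5.1}$$
for all $m$, all $T$ and all $m$-sparse unit vectors $v$. Put $d=(b-\theta)/\sqrt n$. By Condition B, for a unit vector $v\in\mathbb R^M$,
$$|v^T\{\nabla^2L(b)-\nabla^2L(\theta)\}v|\le\frac Cn\int_0^1\sum_{i:|X_id|>x}|X_iv|^2\,dx .$$
By (5.1) with $t=n$, the inner sum has at most $n\min(1,C|d|^2/x^2)$ terms. A second application of (5.1) bounds the right side by $C(r_m^2+|d|)$. This proves (b).

By (b), $L$ is uniformly strongly concave on $\{b\in\mathbb R^M:\|b-\theta\|\le c\sqrt n\}$. Together with (a), this gives a unique maximizer within $C\sqrt n\,r_m$ of $\theta$. Expanding the score equation gives the bound on $U-I(\hat\theta^M-\theta)$. For $v\in\mathbb R^M$ we have $v^\perp\in\mathbb R^M$, and (3.1) yields
$$\iota\langle v,\rho^M\rangle=(v^\perp)^T\{I(\hat\theta^M-\theta)-U\}.$$
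This proves (c).

Within distance $(\log p)^2$ of $\hat\theta^M$, parts (b) and (c) give
$$2\{\ell_M-L(b)\}=\{1+O(r_m)+o(1)\}(b-\hat\theta^M)^TI(b-\hat\theta^M).$$
Concavity confines the level sets in (d) to this ball. The minimum of the quadratic form subject to $b_j=0$ is $t_j^2$, and (d) follows. □

Along a $P$-protected path, define the convex sets
$$\mathcal K_m=\{b\in\mathbb R^{M_m^P}:L(b)\ge\ell_{M^P_{m-1}}\}.$$
The set $\mathcal K_m$ contains the fits of sizes $m$ and $m-1$. The next lemma extends the observation of Leamer (1975) that dropping a less significant regressor cannot reverse a sign.

**Lemma 5.2.** *Suppose that, for every $m'>m$, the set $\mathcal K_{m'}$ is compact and $L$ is strictly concave on it. For each $j\in M_m^P\setminus P$, there is $\omega_j\in\{-1,1\}$ such that $\omega_jb_j\ge0$ for all $b\in\bigcup_{m'>m}\mathcal K_{m'}$.*

**Proof.** Suppose that $b_j$ takes both signs on $\mathcal K_{m'}$. Then some point strictly between two points of this set has $b_j=0$, and there $L(b)>\ell_{M^P_{m'-1}}$. Deleting $j$ would have cost less than the deletion that was made, which is impossible.

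Consecutive sets share a fitted vector, so the sign carries over unless that vector has $j$th coordinate zero. In that case $\Lambda_j=0$, and all later sets consist of that single vector for as long as $j$ is retained. □

We shall use plane rotations. If $\|v\|=1$, $\phi\perp v$ and $\|\phi\|<1$, put $c_\phi=(1-\|\phi\|^2)^{1/2}$ and
$$R_{v,\phi}b=b+\phi\Big\{\langle v,b\rangle-\frac{\langle\phi,b\rangle}{1+c_\phi}\Big\}-v\{(1-c_\phi)\langle v,b\rangle+\langle\phi,b\rangle\}. \tag{5.2}$$
This isometry sends $v$ to $c_\phi v+\phi$ and fixes every vector orthogonal to both $v$ and $\phi$.

An isometry $R$ acts on the data by $T_R:(X_i,Y_i)\mapsto(X_iR^{-1},Y_i)$. Write $\mathbb P_\theta$ for the law of the sample. The map $T_R$ sends $\mathbb P_\theta$ to $\mathbb P_{R\theta}$, and replaces $L$ by $L\circ R^{-1}$.

Suppose that $Rb-b\in\mathbb R^P$ for all $b$. Then $R$ preserves $\mathbb R^M$ for every $M\supset P$. Consequently *$T_R$ leaves the $P$-protected path exactly unchanged*, and it transforms the fits and the sets $\mathcal K_m$ by $R$. If also $R\theta=\theta$, it transforms $\Sigma^{-1}U$, and hence $\rho^M$, by $R$.

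**Proof of Theorem 3.1.** Write $\hat\theta^m$ and $\rho^m$ for the quantities at $M_m$. Let $H_m$ be the event that, for every $a\le m$,
$$\#\{j\in M_m:|(\Sigma\rho^m)_j|>C_1\varepsilon_m\sqrt{\lambda_a}\}<a . \tag{5.3}$$
The constant $C_1$ is chosen at the end. After that, $\kappa_0$ is reduced so that $C_1\varepsilon_m\le1$ for all $m$. The constants $C$ in Steps 1–6 do not depend on $C_1$.

Fix $m$ and $a$, and put $\mathcal F=\mathcal G\cap\bigcap_{m'>m}H_{m'}$. It suffices to show that
$$\mathbb P_\theta\{\mathcal F\text{ holds and (5.3) fails}\}\le2p^{-4}. \tag{5.4}$$
Summing over $m$ and $a$ then shows that all the $H_m$ hold with probability tending to one. The theorem follows from the case $a=1$ and Condition A, with $\alpha_m=\langle\hat\theta^m,w\rangle/\|\theta\|$.

*Step 1: the earlier part of the path.* Work on $\mathcal F$. For $m'>m$, let
$$y^{m'}=\Sigma(\hat\theta^{m'})^\perp=\xi+\Sigma\rho^{m'}.$$
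By Lemma 5.1(a) and $H_{m'}$, the $i$th largest of the values $(y_j^{m'})^2$, $j\in M_{m'}$, is at most $C\lambda_i$. Condition A gives $\|(\hat\theta^{m'})^\perp\|_\infty\le C\sqrt{\lambda_1}$.

By Lemma 5.1(d), every null variable in $M_{m'}$ has $\Lambda_j\le C\lambda_1$, and therefore
$$\|b-\hat\theta^{m'}\|\le C\sqrt{\lambda_1}\qquad(b\in\mathcal K_{m'}). \tag{5.5}$$
For small $\kappa_0$, the set $\mathcal K=\bigcup_{m'>m}\mathcal K_{m'}$ lies in the region of strong concavity and within $\|\theta\|/4$ of $\theta$. In particular, Lemma 5.2 applies.

We also need a sampling fact. If $Q\subset M_m$ has $q$ elements and $k'\le q$, then at least three quarters of the $k'$-subsets $B$ of $Q$ satisfy
$$\max_{m'>m}|y_B^{m'}|^2\le C(k'\lambda_q+\lambda_1). \tag{5.6}$$
To see this, note that for small $c$ the average of $\exp\{c(y_j^{m'})^2\}$ over $Q$ is at most $q^{-1}\sum_{i\le q}(ep/i)^{1/2}\le e^{2\lambda_q}$. By Maclaurin's inequality, the average of $\exp(c|y_B^{m'}|^2)$ over $B$ is at most $e^{2k'\lambda_q}$. Markov's inequality and a union over $m'$ give (5.6).

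*Step 2: reduction to one direction.* Set
$$a'=\min(a,\lceil\lambda_1\rceil),\qquad k=\lceil a'\lambda_a\rceil ,$$
so that $\max(a',\lambda_1)\le k\le C\lambda_1^2$.

If $k>m/2$, Lemma 5.1(c) bounds the $a$th largest value in (5.3) by $C\varepsilon_m\sqrt{m/a}\le C\varepsilon_m\sqrt{\lambda_a}$. Thus (5.3) holds on $\mathcal G$ when $C_1$ is large. Assume from now on that $k\le m/2$.

For a fixed set $A$ of size $a'$ and a fixed $u\in\mathbb R^A$ with $|u|=1$, define
$$E=\mathcal F\cap\Big\{A\subset M_m,\ \ \max_{m'>m}|y_A^{m'}|\le C\sqrt k,\ \ \langle u,\rho^m\rangle\ge\tfrac14C_1\varepsilon_m\sqrt k\Big\}.$$
We shall prove that
$$\mathbb P_\theta(E)\le e^{-7k}. \tag{5.7}$$

This implies (5.4). Indeed, if (5.3) fails on $\mathcal F$, apply (5.6) to a set of $a$ offending indices. For at least $\frac12\binom a{a'}$ sets $A$, the event $E$ then occurs for some $u$ in a fixed $1/2$-net with at most $5^{a'}$ points. By Markov's inequality, the probability of this is at most
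$$2\binom p{a'}\binom a{a'}^{-1}5^{a'}e^{-7k}\le2(5ep/a)^{a'}e^{-7k}\le2e^{-4k}\le 2p^{-4}.$$

We may assume that $E$ is nonempty. Then $\nu=\|u^\perp\|\in(0,\sqrt{C_0}\,]$, and we put $v=u^\perp/\nu\in\mathbb R^{S\cup A}$.

*Step 3: auxiliary variables.* Call a set $B$ of size $k$ *good* if $B\subset M_m\setminus A$ and
$$|(\Sigma\rho^m)_B|\le C\varepsilon_m\sqrt k/\lambda_m,\qquad \max_{m'>m}|y_B^{m'}|\le C\sqrt{k\lambda_m}. \tag{5.8}$$
On $E$, at least half of the $\binom{m-a'}k$ subsets of $M_m\setminus A$ of size $k$ are good. For the first bound, Lemma 5.1(c) shows that the average of $|(\Sigma\rho^m)_B|^2$ over these subsets is at most $Cknr_m^4/m=Ck\varepsilon_m^2/\lambda_m^2$. The second bound is (5.6).

Fix a set $B$ of size $k$ disjoint from $A$, and signs $\omega\in\{-1,1\}^{B\setminus S}$. Let $E_{B,\omega}$ be the event that $E$ holds, $B$ is good, and $\omega_jb_j\ge0$ for all $j\in B\setminus S$ and $b\in\mathcal K$. By Lemma 5.2,
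$$\frac12\binom{m-a'}k\mathbb P_\theta(E)\le\sum_{B,\omega}\mathbb P_\theta(E_{B,\omega}). \tag{5.9}$$
By (2.1), on $E_{B,\omega}$ the paths protected by $S$, by $S\cup A$ and by $P=S\cup A\cup B$ agree down to size $m$.

*Step 4: many disjoint copies.* The space $W=\{\phi\in\mathbb R^B:\phi\perp v,\ \phi\perp w\}$ has dimension at least $k-2$. Put $\chi=\nu/(2C_0\lambda_m)$, and let $\delta>0$ be a small constant. Choose a maximal $\delta\chi$-separated subset $\Phi$ of
$$\{\phi\in W:\|\phi\|_\infty\le\chi/\sqrt k\}.$$
Every $\phi\in\Phi$ has $\|\phi\|\le1/2$.

Vaaler (1979) proved that every section of $[-\frac12,\frac12]^k$ by a linear subspace has volume at least one within that subspace. Comparing this volume with that of a ball gives
$$|\Phi|\ge(C\delta)^{-(k-2)}. \tag{5.10}$$

Write $R_\phi=R_{v,\phi}$. These rotations fix $\theta$ and leave the $P$-protected path unchanged. We claim that the events $T_{R_\phi}E_{B,\omega}$, $\phi\in\Phi$, are disjoint if $C_1\ge C/\delta$.

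Suppose that the events for $\phi$ and $\phi'$ meet. Then $R_\phi\rho=R_{\phi'}\rho'$, where $\rho$ and $\rho'$ are the values of $\rho^m$ for two samples in $E_{B,\omega}$. The numbers $t=\langle v,\rho\rangle$ and $t'=\langle v,\rho'\rangle$ are at least $C_1\varepsilon_m\sqrt k/(4\nu)$. By (5.8), the projections of $\rho$ and $\rho'$ on $W$ have norm at most $C\varepsilon_m\sqrt k/\lambda_m$. Both rotations preserve $W\oplus\operatorname{span}(v)$. Projecting on this space gives
$$\frac{C\varepsilon_m\sqrt k}{\lambda_m}\ge\|tR_\phi v-t'R_{\phi'}v\|\ge\sqrt{tt'}\,\|R_\phi v-R_{\phi'}v\|\ge\frac{C_1\varepsilon_m\sqrt k}{4\nu}\|\phi-\phi'\|.$$
For $C_1\ge C/\delta$ this forces $\|\phi-\phi'\|<\delta\chi$, so that $\phi=\phi'$. The union $E^*$ of these events therefore satisfies
$$\mathbb P_\theta(E^*)=|\Phi|\,\mathbb P_\theta(E_{B,\omega}). \tag{5.11}$$

*Step 5: keeping the auxiliary variables in the model.* On $E_{B,\omega}$, the definition of $E$, (5.5) and (5.8) give, for $b\in\mathcal K$,
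$$|\langle v,b\rangle|\le C\sqrt k/\nu,\qquad|\langle\phi,b\rangle|\le C\sqrt{k\lambda_m}.$$
For $j\in B\setminus S$ we have $v_j=w_j=0$. Hence (5.2) gives
$$|(R_\phi b)_j-b_j|\le C/\sqrt{\lambda_m}=:\zeta .$$

Let $h_j=4\zeta\omega_j$ on $B\setminus S$, and $h_j=0$ elsewhere. Put $R'=R_{w,\,h^\perp/\|\theta\|}$. This rotation does not depend on $\phi$, and $\|h^\perp\|/\|\theta\|\to0$.

Since $\|R_\phi b-\theta\|\le\|\theta\|/4$, formula (5.2) shows that $R'$ moves the $j$th coordinate of $R_\phi b$ by at least $2\zeta$ in the direction $\omega_j$. Thus
$$\omega_j(R'R_\phi b)_j\ge\zeta>0\qquad(b\in\mathcal K,\ j\in B\setminus S).$$

After the transformation $T_{R'}T_{R_\phi}$, the $P$-protected path is unchanged. Its compact level sets $R'R_\phi\mathcal K_{m'}$, $m'>m$, miss every hyperplane $\{b_j=0\}$ with $j\in B\setminus S$. At each of these steps, deleting such a $j$ costs strictly more than the deletion made along that path. Hence the $(S\cup A)$-protected path of the transformed sample makes the same deletions, and
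$$T_{R'}E^*\subset\mathcal A_B:=\{B\subset M_m^{S\cup A}\}. \tag{5.12}$$

*Step 6: change of measure and counting.* Put $\theta'=(R')^{-1}\theta$. Then $\|\theta'-\theta\|^2\le Ck/\lambda_m$, and (5.12) gives $\mathbb P_{\theta'}(E^*)\le\mathbb P_\theta(\mathcal A_B)$.

Let $\Delta_i=X_i(\theta'-\theta)/\sqrt n$. These vectors are Gaussian, and $k\lambda_m\le C\log^3n$. Outside an event of probability at most $e^{-\sqrt n}$,
$$\lambda_m\max_i|\Delta_i|\le1/C_0,\qquad\sum_i|\Delta_i|^2\le Ck/\lambda_m .$$
For such covariates, Condition C with $t=\lambda_m$ bounds the conditional $\lambda_m$th moment of $d\mathbb P_\theta/d\mathbb P_{\theta'}$ by $e^{Ck\lambda_m}$. By Markov's inequality,
$$\mathbb P_\theta(E^*)\le e^{Ck}\,\mathbb P_\theta(\mathcal A_B)+e^{-2k\lambda_m}. \tag{5.13}$$

The model $M_m^{S\cup A}$ has exactly $m-a'$ elements outside $A$. Therefore
$$\sum_B\mathbb P_\theta(\mathcal A_B)=\binom{m-a'}k .$$
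Since $a'\le m/2$, we also have $\binom pk\le(2ep/m)^k\binom{m-a'}k\le e^{2k\lambda_m}\binom{m-a'}k$. Combining (5.9)–(5.11) and (5.13), we obtain
$$\mathbb P_\theta(E)\le2^{k+2}e^{Ck}(C\delta)^{k-2}.$$
Choose $\delta$ so that this is at most $e^{-7k}$ for all $k\ge4$. Then choose $C_1$, and finally $\kappa_0$. This proves (5.7) and the theorem. □

**Proof of Theorem 3.2.** By Theorem 3.1 and Lemma 5.1(a), with probability tending to one,
$$\|\hat\theta^m-\alpha_m\theta\|_\infty\le C\sqrt{\log p}\quad\text{and}\quad\alpha_m\ge3/4$$
for all $m$. For large $K_0$, Lemma 5.1(d) shows that all along the path each null variable has $\Lambda_j\le c_n^2$, while each true variable has $\Lambda_j>c_n^2$ and the correct sign. The procedure therefore follows the $S$-protected path and stops at $S$.

By Lemma 5.1(c), $(\hat\theta^S-\theta)_S$ differs from $(I_{SS})^{-1}U_S$ by $O(s\lambda_s/\sqrt n)$ in norm. Since $U$ has covariance $I$ and subexponential summands, Lyapunov's theorem gives (ii). □

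**Proof of Theorem 3.3.** (i) By (3.3),
$$\sqrt\iota\max_{j\notin S}|\xi_j|\le\sqrt{2\log p}+o_P(\sqrt{\log p}),\qquad \sqrt\iota\max_{j\in S}|\xi_j|\le\sqrt{2\log s}+o_P(\sqrt{\log p}).$$
Theorem 3.1 gives $\hat\theta_j^m=\alpha_m\theta_j+\xi_j+O(\varepsilon_m\sqrt{\log p})$ for $j\in M_m$.

A variable with $|\theta_j|>(\log p)^2$ always has the correct sign and a statistic above $c_n^2$. For every other variable, (3.1) gives $\{(I_{MM})^{-1}\}_{jj}=1/\iota+O(w_j^2)=1/\iota+o(1)$.

Fix a small $\gamma=\gamma(\epsilon)>0$. For $m\le\gamma n$, both $r_m$ and $\varepsilon_m$ are as small as desired. By Lemma 5.1(d), the null statistics are then below $c_n^2$, and the true variables have statistics above $c_n^2$ and correct signs.

Now let $m>\gamma n$. Condition A implies $s=O(n/\log p)$, so at least $m/2$ variables of $M_m$ are null. By Lemma 5.1(c) and (d), one of them has $\Lambda_j\le C\lambda_m\le C\log(e/\gamma)$. If $\kappa_0$ is small, independently of $\epsilon$, every $j\in S$ satisfies
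$$\sqrt\iota\,|\hat\theta_j^m|\ge\tfrac34\big(\sqrt{2\log p}+\sqrt{2\log s}\big)-\sqrt{2\log s}-\tfrac14\sqrt{2\log p}\ge\tfrac14\sqrt{2\log p}.$$
Its statistic therefore tends to infinity, and a null variable is deleted. The procedure again stops exactly at $S$. Asymptotic normality follows as before.

(ii) Let $b/\sqrt n$ be the common value of the weak coefficients, and let $e_j$ denote the coordinate vectors. We have $U=\iota\xi+(w^TU)w$. By (3.3), $\iota\xi$ is distributed as $\tau(g-ww^Tg)$ with $g$ standard normal. Since $w_j\to0$ uniformly for $j>1$,
$$\max_{l\notin S}U_l-\min_{j\in S\setminus\{1\}}U_j=\{1+o_P(1)\}\,\iota\sqrt n\,b_n .$$
Again $s=O(n/\log p)$, so $r_{s+1}\to0$. For the extreme indices $l$ and $j$, Lemma 5.1(b) gives
$$L\{\theta+b(e_l-e_j)\}-L(\theta)=b(U_l-U_j)-\{\iota+o_P(1)\}b^2 .$$
This is positive with probability tending to one. If $\ell$ is the full conditional log-likelihood, maximizing it over the rearrangements is the Bayes rule for the uniform prior and zero–one loss. Its probability of success tends to zero, and no selector does better on average. □

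For least squares there is an exact representation. By scaling, take $\sigma=1$. Let $P\supset S$, and project $y$ and $X_{P^c}$ on the Euclidean orthogonal complement of the columns of $X_P$. Given $X_P$, this *reduced problem* is a pure noise regression with $n-|P|$ rows and $p-|P|$ standard normal columns.

Its deletion path and fitted coefficients are those of the variables outside $P$ along the $P$-protected path. Each fit $\tilde\beta$ on that path satisfies
$$\tilde\beta_P-\beta_P=(X_P^TX_P)^{-1}X_P^T(e-X_{P^c}\tilde\beta_{P^c}). \tag{5.14}$$
Given $X_P$, the vector $X_P^Te$ and the columns of $X_P^TX_{P^c}$ are independent $N(0,X_P^TX_P)$ vectors, and are independent of the reduced problem. Thus, conditionally on $X_P$ and the reduced problem,
$$\tilde\beta_P-\beta_P\sim N\big\{0,(1+|\tilde\beta_{P^c}|^2)(X_P^TX_P)^{-1}\big\}. \tag{5.15}$$

**Proof of Theorem 4.1.** Use induction on $p$, over all $n>p$ and allowing $S$ to be empty. The case $p=0$ is trivial, as is the case in which $k=\sum_jk_j$ is zero. Otherwise let $P=S\cup\{j:k_j>0\}$.

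The product on the left vanishes unless $P\subset M_m$, so we may assume $|P|\le m$. By (2.1), it is at most the corresponding product for the $P$-protected fit $\tilde\beta$ of size $m$. By (5.15), the latter has expectation
$$c_*\,E(1+|\tilde\beta_{P^c}|^2)^k,$$
where $c_*\in(0,\infty]$ does not depend on $m$. For $m=p$, this expression equals the right side of the theorem.

The reduced problem has fewer columns. Expanding the $k$th power and applying the induction hypothesis shows that the expression is largest at $m=p$. □

**Proof of Theorem 4.2.** (i) All the bounds below hold with probability tending to one. The eigenvalues of $X^TX/n$ lie between positive constants depending on $\kappa$. So do the residual sums of squares of all models containing $S$, after division by $n$.

In the full model, $(1+|\hat\beta^p_{S^c}|^2)^{-1}$ has the beta distribution with parameters $(n-p+1)/2$ and $(p-s)/2$. Theorem 4.1 therefore gives
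$$E(1+|\hat\beta^m_{S^c}|^2)^k\le\prod_{i=1}^k\frac{n-s+1-2i}{n-p+1-2i}.$$
Take $k=\lceil\log^2n\rceil$. Markov's inequality and a union over $m$ yield
$$\max_m\,(1+|\hat\beta^m_{S^c}|^2)\le\frac{1+o_P(1)}{1-\kappa}. \tag{5.16}$$

By (5.14), for $j\in P$ and for all fits on the $P$-protected path,
$$\tilde\beta_j-\beta_j=d_j(z_j-g_j^T\tilde\beta_{P^c}). \tag{5.17}$$
Here $d_j^2=\{(X_P^TX_P)^{-1}\}_{jj}$, and $(z_j,g_j)$ is a standard normal vector independent of $X_P$ and the reduced problem. We use $P=S$ for true variables and $P=S\cup\{j\}$ for null variables. In both cases $nd_j^2\to1$ uniformly in $j$.

The fitted models are nested, so Pythagoras' theorem gives
$$|\hat\beta^m-\hat\beta^{m'}|^2\le C\,|\mathrm{RSS}_m-\mathrm{RSS}_{m'}|/n .$$
For $0<\delta<1$, the vectors $\hat\beta^m_{S^c}$ can thus be covered by $C/\delta^2$ balls of radius $\delta$ centered at such vectors. The cover can be chosen as a function of the reduced problem.

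Apply the Gaussian tail bound in (5.17), first to the centers using (5.16), and then to the at most $p^2$ remainders. Letting $\delta\to0$ gives
$$\max_m\max_{j\in S}|\hat\beta_j^m-\beta_j|\le\sqrt{\frac{2\log s}{n-p}}+o_P\Big(\sqrt{\frac{\log p}n}\Big).$$
By the assumption on $\beta_{\min}$, all true variables keep their signs, and their absolute $t$-statistics tend to infinity uniformly along the path.

Fix a small $\gamma>0$. While $m>\gamma n$, (5.16) shows that some null variable has $|t|\le C/\sqrt\gamma$. A null variable is therefore deleted at each such step.

For a fixed $M\supset S$ of size $m$, the quantities $\mathrm{RSS}_M$, $1/\{(X_M^TX_M)^{-1}\}_{jj}$ and $|\hat\beta^M-\beta|^2$ are distributed as $\chi^2_{n-m}$, $\chi^2_{n-m+1}$ and $\chi^2_m/\chi^2_{n-m+1}$. There are at most $e^{n\gamma_1^2}$ models of size at most $\gamma n$, where $\gamma_1^2=\gamma\log(e/\gamma)$. Uniformly over these models, the standard errors are $\{1+O(\gamma_1)\}/\sqrt n$, and $|\hat\beta^M-\beta|=O(\gamma_1)$.

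By (2.1), (5.17) and a union over $j$ and $m$, the $t$-statistic of each $j\in M_m$ with $m\le\gamma n$ equals
$$\{1+O(\gamma_1)\}(\sqrt n\beta_j+z_j)+O(\gamma_1\sqrt{\log p}).$$
Each $z_j$ is standard normal and does not depend on $m$. For small $\gamma$, the absolute null statistics are below $c_n$ and the absolute true statistics are above it. The procedure stops at $S$ with the correct signs.

(iii) Let $b$ be the common value of the nonzero coefficients. Moving one of them from $j\in S$ to $l\notin S$ changes the log-likelihood by
$$b(x_l-x_j)^Te-b^2|x_l-x_j|^2/2 .$$
Given $e$, the variables $x_j^Te$ are independent $N(0,|e|^2)$, and $|x_l-x_j|^2/(2n)\to1$ uniformly. The largest change is therefore
$$b\sqrt n\big(\sqrt{2\log p}+\sqrt{2\log s}\big)\{1+o_P(1)\}-nb^2\{1+o_P(1)\},$$
which is positive with probability tending to one. The Bayes argument in the proof of Theorem 3.3 now applies.

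(ii) By passing to subsequences, assume that the same term attains the maximum in (4.1) for every $n$. If it is the first term, use (iii). Ties have probability zero, so stepwise deletion has the same probability of success for every support.

If it is the second term, then $s\to\infty$. The error $\hat\beta^p-\beta$ is distributed as a standard normal vector divided by an independent $\chi_{n-p+1}$ variable. Its minimum over $S$ is
$$-\{1+o_P(1)\}\sqrt{2\log s/(n-p)}.$$
With probability tending to one, some true variable thus has a negative estimate in the full model. By Lemma 5.2 with $P=\emptyset$, this estimate never becomes positive, so sign recovery fails whatever the cutoff. □
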